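# Displacement Memory and Forward Selection in Distance-Aware Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-aware adaptive scaling enlarges each coordinate's step size according to its largest displacement from an anchor. A running maximum never decreases, so a coordinate that earns a large multiplier keeps it. We ask which coordinates do so. When the initial step sizes vanish at a fixed feedback gain, we prove that DA-AdaGrad, run with stochastic gradients, becomes a **forward selection algorithm**: it switches coordinates on in an explicit order and minimizes the loss over those switched on. For the mean dynamics, we identify the limit for a general class of anchors. An anchor that weights an update of age $s$ like $s^{1/p-1}$ selects a coordinate when the accumulated $p$th power of its gradient reaches a threshold. At restricted condition number $\kappa$, the worst-case number of coordinates selected before matching the best $k$-sparse loss has order $\kappa k^{\max\{1,2/p\}}$. Anchoring at initialization ($p=1$) can therefore select order $k^2$ irrelevant coordinates, even with nearly orthogonal features. *Square-root memory* ($p=2$) is the longest of these memories with a linear count. At small gain it attains essentially $\kappa k$, for all $k$ on one trajectory and without thresholding.

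## 1 Introduction

DA-AdaGrad and DA-AdamW multiply an adaptive step by $\sqrt{1+\gamma(\delta^{\max}_{t,i})^2}$, where $\delta^{\max}_{t,i}$ is the record displacement of coordinate $i$ from an anchor (Anonymous, 2026). The first method anchors at initialization and the second at an exponential moving average (EMA). That work compares regret bounds along a fixed trajectory and leaves the role of the anchor's memory open.

A fixed trajectory hides a feedback loop: movement enlarges the step, which produces more movement. If all steps start small, the coordinates race to reach a useful step size. Each winner changes the gradients of the others and keeps its multiplier permanently. *Which coordinates win this race, and what should the anchor remember so that few of them are wasted?*

We answer both questions in the limit $\gamma\to\infty$ with the **gain** $c=\eta\sqrt\gamma$ fixed, where $\eta$ is the learning rate. Our contributions are as follows.

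- We prove that stochastic DA-AdaGrad converges to an explicit forward selection path. The result allows nonquadratic losses and ties.
- We determine the selection rule of the mean dynamics for a class of anchors containing both original choices. The rule is obtained by inverting the generating function of the memory.
- We determine the worst-case number of selections for every power-law memory, up to constants, jointly in $k$ and $\kappa$. The count changes behavior at square-root memory, where we also obtain the sharp constant.

## 2 Related Work

Record displacement sets a global or layerwise step size in DoG (Ivgi et al., 2023). Replacing the coordinatewise record by the current magnitude gives the hypentropy geometry of Ghai et al. (2020). This geometry also describes diagonal linear networks and their $\ell_1$ bias (Woodworth et al., 2020).

The closest limit theorems concern these networks at vanishing initialization. Berthier (2023) and Pesme & Flammarion (2023) show that gradient flow on least squares jumps between sparse points, following a path of inverse-scale-space type (Burger et al., 2013). Kunin et al. (2025) describe two-layer networks through dormant neurons that accumulate utility. We borrow the logarithmic time scale from this literature. Diagonal networks accumulate *signed* gradients and can drop coordinates. Here magnitudes accumulate, selection is permanent, and the anchor sets the exponent.

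For noisy linear regression, Vaškevičius et al. (2019) obtain implicit sparse recovery when the restricted isometry constant is at most of order $1/\sqrt k$. Our guarantee allows any restricted condition number and assumes no sparse ground truth.

Guarantees of this kind are known for algorithms that enforce sparsity explicitly. Greedy selection matches the best $k$-sparse loss to accuracy $\epsilon$ with $O(\kappa k\log(1/\epsilon))$ coordinates (Shalev-Shwartz et al., 2010). Axiotis & Sviridenko (2020) use $(12\tilde\kappa+6)k$, where $\tilde\kappa\le\kappa$ involves only two-coordinate smoothness. Liu & Barber (2020) show that $(2\kappa-1)k$ is the threshold for the best iterative thresholding operator. Square-root memory goes below that threshold without being given a sparsity level. See Lin et al. (2026) for the computational barrier in $\kappa$.

Our counting argument for $p\le2$ uses the charging idea of primal–dual covering algorithms (Bar-Yehuda & Even, 1981; Fujito, 1999).

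## 3 Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ have an $\bar L$-Lipschitz gradient. Write $\mathbb R^S$ for the vectors supported on $S$. We assume that $f$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^S$ whenever $|S|\le m$. Set $\kappa=L/\mu$, and let $W_S$ minimize $f$ on $\mathbb R^S$.

Write $g_t=\nabla f(w_t)$. Conditionally on the past, the stochastic gradient $G_t$ satisfies
$$\mathbb E\,G_t=g_t,\qquad \mathbb E\,G_{t,i}^2=v_i(w_t).$$
It is uniformly bounded when $w_t$ ranges over a bounded set. Throughout, each $v_i$ is continuous and $v_i\ge\max\{\underline v,(\nabla_if)^2\}$ for some $\underline v>0$.

Start at $w_1=0$ and define
$$A_{t,i}=\sum_{s\le t}G_{s,i}^2,\qquad q_{t,i}=\sqrt{\gamma^{-1}+(\delta^{\max}_{t,i})^2},\qquad \ell=\tfrac12\log\gamma .$$
With zero numerical offset, DA-AdaGrad is exactly
$$w_{t+1,i}=w_{t,i}-c\,q_{t,i}\frac{G_{t,i}}{\sqrt{A_{t,i}}},\qquad \delta^{\max}_{t,i}=\max_{s\le t}|w_{s,i}|,\tag{1}$$
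where $0/0=0$. Every multiplier starts at $q_{1,i}=e^{-\ell}$.

## 4 Displacement Memory and Selection Paths

### 4.1 A family of anchors

A **memory** is a sequence $a_j\ge0$, $j\ge1$, with $a_1>0$ and *leak* $\nu=1-\sum_ja_j\ge0$. It defines a signed displacement and its record:
$$z_{t+1}=(w_{t+1}-w_t)+\sum_{j\ge1}a_jz_{t+1-j},\qquad \delta^{\max}_{t,i}=\max_{s\le t}|z_{s,i}|,\tag{2}$$
with $z_t=0$ for $t\le1$. Put $a(y)=\sum_ja_jy^j$. An update of age $s$ has weight $K_s$ in $z_t$, where $\sum_sK_sy^s=1/(1-a(y))$.

The function $H(\rho)=e^\rho(1-a(e^{-\rho}))$ increases continuously from $H(0)=\nu$ to infinity. Define the **growth rate**
$$\varrho(x)=H^{-1}(x)\ \text{ for }x>\nu,\qquad \varrho(x)=0\ \text{ for }0\le x\le\nu .$$
This is the Malthusian rate of renewal theory.

| Anchor | $a(y)$ | $K_s$ | $\varrho(x)$ |
|---|---|---|---|
| Initialization | $y$ | $1$ | $\log(1+x)$ |
| EMA | $\beta y$ | $\beta^s$ | $\max\{0,\log(\beta+x)\}$ |
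| Power law, $p\ge1$ | $1-(1-y)^{1/p}$ | $\sim s^{1/p-1}/\Gamma(1/p)$ | $\sim x^p$ as $x\to0$ |

In the last row, $x^p=e^{p\varrho}(1-e^{-\varrho})$ lies between $\varrho$ and $\varrho e^{p\varrho}$. Hence
$$e^{-px^p}x^p\le\varrho(x)\le x^p.\tag{3}$$
Square-root memory is the case $p=2$, with $K_s=\binom{2s}{s}4^{-s}$. Its anchor is the average of the EMA anchors over an arcsine-distributed decay $\beta$.

To compare memories, we study the **mean dynamics**
$$w_{t+1,i}=w_{t,i}-\alpha_{t,i}g_{t,i},\qquad \alpha_{t,i}=\frac{c\,q_{t,i}}{\sqrt{v_i(w_t)+b^2q_{t,i}^2}},\qquad b\ge c\bar L.\tag{4}$$
This is the momentum-free distance-aware update with exact first and second moments and offset $b^2/\gamma$ inside the root. It is also a deterministic algorithm in its own right, for instance with $v_i=1+\|\nabla f\|^2$.

### 4.2 Selection paths

A **selection path** gives each coordinate a continuous score $\Lambda_i(\tau)$, starting at zero, and sets
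$$S(\tau)=\{i:\Lambda_i(\tau)=1\},\qquad W(\tau)=W_{S(\tau)}.$$
The paths associated with (1) and (4) have, respectively, the rates
$$\dot\Lambda_i=\frac{c\,|\nabla_if(W)|}{\big(\int_0^\tau v_i(W(\sigma))\,d\sigma\big)^{1/2}},\tag{5}$$
$$\dot\Lambda_i=\varrho\!\left(\frac{c\,|\nabla_if(W)|}{\sqrt{v_i(W)}}\right).\tag{6}$$
Between selections, $W$ is constant and the scores are explicit. A selected coordinate has zero gradient, so its score stays at one. Each path is thus uniquely defined until $|S|$ exceeds $m$.

## 5 Theoretical Results

In the first two theorems, $T>0$ is a time at which the relevant path has $|S(T)|\le m$. The set $J\subset(0,T)$ is compact and contains no selection time.

**Theorem 5.1 (DA-AdaGrad performs forward selection).** *Fix $c>0$ and let $W$ be the path (5). As $\gamma\to\infty$, the iterates (1) satisfy*
$$\sup_{\tau\in J}\|w_{\lceil\tau\ell^2\rceil}-W(\tau)\|\to0\quad\text{in probability}.$$

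**Theorem 5.2 (The anchor determines the rule).** *Fix $c$, $b$ and a memory, and let $W$ be the path (6). If $\nu>0$, assume that this path selects one coordinate at a time. As $\gamma\to\infty$, the iterates (4) satisfy*
$$\sup_{\tau\in J}\|w_{\lceil\tau\ell\rceil}-W(\tau)\|\to0.$$

Appendices A–C give the proofs. They show that an unselected coordinate has multiplier $q_i=e^{-\ell(1-\Lambda_i+o(1))}$.

Theorem 5.2 separates the two original anchors. With the fixed anchor, every nonzero gradient earns score. With the EMA anchor, a coordinate earns score only while its signal-to-noise ratio $|\nabla_if|/\sqrt{v_i}$ exceeds $(1-\beta)/c$. The path stops once no such coordinate remains.

**How many coordinates are selected?** Say that a path has *exponent* $p$ and *distortion* $\omega\ge1$ if, after an increasing change of clock,
$$\omega^{-p/2}|\nabla_if(W)|^p\le\dot\Lambda_i\le|\nabla_if(W)|^p\quad\text{for all }i.\tag{7}$$
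Let $\omega_v$ be the largest ratio $v_i(W)/v_j(W)$ along the path. It equals one, for example, for single-sample gradients of a linear model with $\pm1$ features.

The path (5) has exponent $1$ and distortion $\omega_v$. By (3), the power-law path (6) has exponent $p$ and distortion $\omega_ve^{2X^p}$, where $X\le c$ is the largest argument of $\varrho$ along it.

**Theorem 5.3 (Number of selections).** *Consider a path with exponent $p\ge1$ and distortion $\omega$. List its coordinates in order of selection, breaking ties arbitrarily. Let $S$ be an initial segment with $|S|+k\le m$. If $f(W_S)>f(u)$ for some $k$-sparse $u$, then*
$$|S|\le C_p\,\omega\,\kappa\,k^{\max\{1,2/p\}}.$$
*Here $C_p$ depends only on $p$, and $C_p=1$ for $p\le2$.*

Appendix D gives the proof.

**Corollary 5.4 (Square-root memory).** *Take $p=2$ in (6), with the same function $v_i$ for all coordinates. Let $k$ be any integer with $s:=\lfloor e^{2c^2}\kappa k\rfloor+1\le m-k$. The first $s$ selected coordinates, or all of them if there are fewer, support a point with loss at most $\min_{\|u\|_0\le k}f(u)$.*

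*Proof.* If there are $s$ selections, apply Theorem 5.3. Otherwise the path stops at a point with zero gradient, since $\varrho(x)>0$ for $x>0$. Convexity on the union of the two supports finishes the proof. ∎

**Are these counts attained?** The next result shows that longer memories do select more coordinates.

**Theorem 5.5 (Long memory selects irrelevant coordinates).** *Fix $c>0$, $1\le p<2$, $\theta\ge1$ and $0<r_0\le1/3$. Suppose that*
$$M_0:=r_0^2\,\theta\,(k-\tfrac12)^{2/p}\ge2k .$$
*There is a quadratic with Hessian spectrum in $[1-r_0,\theta(1+r_0)]$ and a $k$-sparse minimizer $u$ with the following property. For $v_i=1+(\nabla_if)^2$, the power-law path (6) selects more than $M_0/4$ coordinates outside $\operatorname{supp}u$ before reaching $u$. For $p=1$, so does the DA-AdaGrad path (5).*

Appendix E gives the construction. This choice of $v_i$ corresponds to additive noise of unit variance. Taking $\theta=1$ shows that DA-AdaGrad can switch on $\Omega(r_0^2k^2)$ irrelevant coordinates when the Hessian is within $r_0$ of the identity.

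A simpler example, in the spirit of Foster et al. (2015), applies to every memory with $\nu=0$. Let $f$ be a separable sum of $k$ terms $w_i^2/2-w_i$ and $\lceil\kappa k\rceil-1$ terms $\kappa w_i^2/2-(1+\epsilon)w_i$. With equal $v_i$, the second group is selected first. For small $\epsilon$, it lowers the loss by less than the $k/2$ available from the first group. Thus the constant in Corollary 5.4 is sharp as $c\to0$.

Combine this example with Theorem 5.5 at $r_0=1/3$ and $\theta=\kappa/2$. For $\kappa\ge2$ and bounded distortion, the worst-case count is
$$\Theta_p\big(\kappa\,k^{\max\{1,2/p\}}\big).$$

## 6 Conclusion

At small initial step sizes, distance-aware scaling selects features, and the anchor's memory sets the selection rule. A fixed anchor lets many weak correlations add up to a selection. An EMA anchor ignores signals below a threshold. Square-root memory has no such threshold and attains the best worst-case count among memories without leak.

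These results are asymptotic in $\gamma$ for a fixed problem, and we report no experiments. The stochastic theorem covers DA-AdaGrad. The other anchors are analyzed through (4), without momentum or weight decay. Finite-$\gamma$ bounds remain open, as does the approximation of square-root memory by a few EMAs.

## A Growth of One Multiplier

Fix a coordinate, drop its index, and write $w_{t+1}-w_t=-x_tq_t$. Both (1) and (4) have $|x_t|\le c$. By (2), $|z_{t+1}|\le\delta_t^{\max}+|x_t|q_t$. Since $q_t$ is nondecreasing,
$$q_{t+1}\le(1+|x_t|)q_t,\qquad |w_t|\le c\,t\,q_t.\tag{8}$$

**Lemma A.1.** *The following hold with constants $C$ depending only on the memory, $x$ and $\rho$.*

1. *If $|x_t|\le x$ on $[t_0,t_1)$ and $\rho>\varrho(x)$, then $q_{t_1}\le Cq_{t_0}e^{\rho(t_1-t_0)}$.*
2. *If $x_t$ has constant sign and $|x_t|\ge x$ on $[t_0,t_1)$, and $0<\rho<\varrho(x)$, then $q_{t_1}\ge C^{-1}q_{t_0}e^{\rho(t_1-t_0)}$.*

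*Proof.* By linearity,
$$z_{t_0+n}=h_n-\sum_{s<n}K_s\,x_{t_0+n-1-s}\,q_{t_0+n-1-s},\tag{9}$$
where $h$ solves (2) without forcing, from the same history. Let $\pi$ be the unforced solution whose history is identically one. Since $a_j\ge0$, we have $|h_n|\le\pi_nq_{t_0}$.

The constant sequence one solves (2) with forcing $\nu$. Hence $\pi_n=1-\nu\sum_{s<n}K_s\in[0,1]$. Also, $\sum_sK_se^{-\rho(s+1)}=1/H(\rho)$.

For part 1, let $Z=\max_{0\le n\le t_1-t_0}q_{t_0+n}e^{-\rho n}$. Use (9) in the inequality $q_{t_0+n}\le q_{t_0}+\max_{1\le j\le n}|z_{t_0+j}|$. This gives $Z\le2q_{t_0}+xZ/H(\rho)$, and $x<H(\rho)$.

For part 2, $x>H(\rho)$, so we can choose $B$ with $x\sum_{s<B}K_se^{-\rho(s+1)}\ge1$. There is $n_0>B$ such that
$$x\sum_{B\le s<n}K_s\ge\pi_n\qquad(n\ge n_0).$$
Indeed, if $\nu=0$ the series diverges. If $\nu>0$, then $\sum_sK_s=1/\nu$, so $\pi_n\to0$, while $K_B\ge a_1^B>0$.

For $n\ge n_0$, equation (9) now gives $q_{t_0+n}\ge x\sum_{s<B}K_sq_{t_0+n-1-s}$. Induction yields $q_{t_0+n}\ge q_{t_0}e^{\rho(n-n_0)}$. ∎

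## B Proof of the Mean-Dynamics Limit

**Step 1: compactness.** Choose $R$ larger than the norm of every $m$-sparse $w$ with $f(w)\le f(0)$. Stop the iteration at time $\lceil T\ell\rceil$ or when $\|w_t\|>R$, whichever comes first. The stopped iterates are bounded. Since $\alpha_{t,i}\le1/\bar L$,
$$f(w_{t+1})\le f(w_t)-\tfrac12\sum_i\alpha_{t,i}g_{t,i}^2,\qquad\text{so}\qquad\sum_{t,i}\alpha_{t,i}g_{t,i}^2=O(1).\tag{10}$$

Define
$$\Lambda_i^\gamma(\tau)=1+\ell^{-1}\log\min\{1,q_{\lceil\tau\ell\rceil,i}\},\qquad\Lambda_i^\gamma(0)=0,$$
frozen after the stop. By (8), these functions are asymptotically equicontinuous. Every sequence $\gamma\to\infty$ thus has a subsequence on which they converge uniformly to a continuous nondecreasing $\Lambda$, and the rescaled stopping time converges to some $\bar\tau$. It suffices to identify this limit.

By (8), $w_{\lceil\tau\ell\rceil,i}\to0$ wherever $\Lambda_i(\tau)<1$, locally uniformly. In particular, $\bar\tau>0$.

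The set $\{i:\Lambda_i=1\}$ changes finitely often. We treat its intervals of constancy in order. Let $I=(\tau_-,\tau_+)\subset(0,\bar\tau)$ be one, with value $S$. Assume inductively that $\Lambda$ agrees with the selection path up to $\tau_-$. Then $|S|\le m$.

**Step 2: every subinterval of $I$ contains times at which $\nabla_Sf(w_t)\to0$.**

*Case $\nu=0$.* Suppose instead that, along a subsequence, $\|\nabla_Sf(w_t)\|_\infty\ge\zeta>0$ throughout a subinterval. Let $\bar v$ bound the $v_i$ on the ball of radius $R$, and put $x=c\zeta/(2\sqrt{\bar v+4b^2})$. Since $\varrho(x)>0$, we can choose $B$ so that Lemma A.1(2) guarantees doubling in $B$ steps.

Cut the subinterval into $\Theta(\ell)$ blocks of $B$ steps. Call a block *quiet* if it contributes at most $\epsilon$ to the sum in (10). All but $O(1/\epsilon)$ blocks are quiet. By Cauchy–Schwarz, the iterate moves $O(\sqrt{B\epsilon})$ in a quiet block. For small $\epsilon$, some $i\in S$ therefore has a gradient of constant sign and size at least $\zeta/2$ throughout that block.

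This coordinate starts the block with $q_i<1$, since otherwise it alone would contribute more than a small $\epsilon$. Its multiplier doubles during the block. If it did not, then $q_i<2$ and $|x_{t,i}|\ge x$ throughout, contradicting the choice of $B$.

However, $q_i\ge e^{-o(\ell)}$ on $I$ for every $i\in S$. Only $o(\ell)$ doublings can start below one, a contradiction.

*Case $\nu>0$.* We show inductively that $q_i$ is bounded away from zero on compact subsets of $I$ for all $i\in S$. The claim then follows from (10).

Only the new coordinate $i$ needs attention. Put $W'=W_{S\setminus\{i\}}$. The score of $i$ increased on the preceding interval, so $c|\nabla_if(W')|/\sqrt{v_i(W')}>\nu$. Choose $\zeta\in(0,1)$ and $x>\nu$ such that $x_{t,i}$ has fixed sign and size at least $x$ whenever
$$\|w_t-W'\|\le\zeta\quad\text{and}\quad q_{t,i}\le\zeta.$$
Let $t_0$ correspond to an interior point of the preceding interval. Let $t_1$ be the first later time at which one of these conditions fails. Since $\Lambda_i(\tau_-)=1$, Lemma A.1(2) gives $t_1\le\tau_-\ell+o(\ell)$.

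If $q_{t_1,i}>\zeta$, we are done. Otherwise $\|w_{t_1}-W'\|>\zeta$, while $f(w_{t_1})\le f(W')+o(1)$ and all coordinates outside $S$ are $o(1)$. Strong convexity on $\mathbb R^{S\setminus\{i\}}$ forces $|w_{t_1,i}|$ to stay away from zero. Applying Lemma A.1(2) from each $t\in[t_0,t_1)$ gives
$$|w_{t_1,i}|\le o(1)+c\sum_{t_0\le t<t_1}q_{t,i}\le o(1)+C'q_{t_1,i}.$$
So $q_{t_1,i}$ stays away from zero as well.

**Step 3: the iterates converge.** At the times supplied by Step 2, strong convexity gives $w_t\to W_S$. The loss cannot rise afterward, and coordinates outside $S$ remain $o(1)$. Strong convexity then gives $w_{\lceil\tau\ell\rceil}\to W_S$ uniformly on compact subsets of $I$.

**Step 4: the scores converge.** For $i\notin S$, we now have $x_{t,i}\to c\nabla_if(W_S)/\sqrt{v_i(W_S)}$ uniformly on those subsets. Lemma A.1 and continuity of $\varrho$ show that $\Lambda_i$ satisfies (6) on $I$. This completes the induction.

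**Step 5: there is no early stop.** Suppose that the iterate leaves the ball along a subsequence. A limit of the exit points has norm at least $R$ and loss at most $f(0)$. It is supported on $S(\bar\tau)$, which has at most $m$ elements. This contradicts the choice of $R$. Hence $\bar\tau=T$, which proves Theorem 5.2. ∎

## C Proof of the DA-AdaGrad Limit

We follow Appendix B with $\ell^2$ steps per unit time, keeping the factor $\ell^{-1}$ in $\Lambda^\gamma$. Before the stop, $G_t$ and $q_t$ are bounded. Put $\xi_t=G_t-g_t$.

**Concentration.** By Azuma's inequality and a union bound, the following hold before the stop, with probability tending to one:

- $|A_{t,i}-\sum_{s\le t}v_i(w_s)|\le t^{2/3}$ for all $t\ge\sqrt\ell$. In particular, $A_{t,i}\asymp t$.
- Every sum of at most $\ell\log\ell$ consecutive $\xi_{t,i}$ has size at most $\ell^{2/3}$.

Thus $|x_{t,i}|\le C/\sqrt t$ for $t\ge\sqrt\ell$. With (8), this gives the equicontinuity needed in Step 1.

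**Descent.** Redefine $\alpha_{t,i}=cq_{t,i}/\sqrt{A_{t-1,i}}$, which is predictable. For $t>\sqrt\ell+1$, smoothness gives
$$f(w_{t+1})\le f(w_t)-\sum_i\alpha_{t,i}g_{t,i}^2+e_t+C/t,\qquad e_t=-\sum_i\alpha_{t,i}g_{t,i}\xi_{t,i}.$$
Set $e_t=0$ after the stop and whenever some $A_{t-1,i}<\underline vt/2$. The $e_t$ are then martingale differences bounded by $C/\sqrt t$.

Fix $\tau_0,\zeta>0$, and consider windows of length $h\ell^2$ in $[\tau_0\ell^2,T\ell^2]$. By the maximal Azuma inequality, the probability that the partial sums of $e_t$ vary by more than $\zeta$ in some window is at most
$$Ch^{-1}\exp\big(-\zeta^2\tau_0/(Ch)\big).$$
Apply this with $\tau_0=\zeta=1/j$ and sufficiently small $h_j$, for all $j$ with $h_j\ell^2\ge1$. Outside an event of arbitrarily small probability, the partial sums are asymptotically equicontinuous on compact subsets of $(0,T]$. It suffices to argue along any sequence of the remaining sample paths.

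On such compact sets we obtain two substitutes for (10). First, $\sum_{t,i}\alpha_{t,i}g_{t,i}^2=O(1)$. Second, the loss rises by an arbitrarily small amount over sufficiently short rescaled intervals. The second fact replaces monotonicity in Steps 3 and 5. In Step 3, use a time from Step 2 in each short interval. In Step 5, use a time just before $\bar\tau$.

**Growth.** Fix $B$, and consider a block of $\lceil B\ell\rceil$ steps starting at $t\ge\tau_0\ell^2$. Drop the coordinate index. Within the block, $A_s^{-1/2}=A_t^{-1/2}+O(\ell^{-2})$. Since $q$ is nondecreasing, summation by parts bounds $|\sum_{t\le j<s}q_j\xi_j|$ by $\ell^{2/3}q_s$. Consequently, uniformly over blocks,
$$w_s=w_t-\sum_{t\le j<s}\bar x_jq_j+o(1)\,q_s,\qquad\bar x_j=\frac{cg_j}{\sqrt{A_{j-1}}}=O(1/\ell).\tag{11}$$
Let $P_s=\sum_{t\le j<s}|\bar x_j|q_j$, and let $Y$ be the sum of $|\bar x_j|$ over the block. By (11), $(1-o(1))q_s\le q_t+P_s$. Gronwall's inequality gives
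$$\log(q_{\rm end}/q_t)\le Y+o(1).\tag{12}$$

If $g_j$ has constant sign, (11) also gives $(1+o(1))q_s\ge P_s-q_t$. Once the sum of the $|\bar x_j|$ reaches two, $P_s-q_t\ge q_t$. Each later step multiplies $P_s-q_t$ by at least $1+(1-o(1))|\bar x_s|$. Therefore
$$\log(q_{\rm end}/q_t)\ge Y-2-o(1).\tag{13}$$

Step 2 for $\nu=0$ now applies to these $\Theta(\ell)$ blocks. By (11), a quiet block moves the iterate by $O(\sqrt{B\epsilon})+o(1)$. A gradient of constant sign and size at least $\zeta/2$ gives $Y\ge3$ for large $B$, and (13) supplies the doubling.

For Step 4, the first concentration bound and bounded convergence give $\ell^{-2}A_{\lceil\tau\ell^2\rceil,i}\to\int_0^\tau v_i(W)$. Sum (12) and (13) over the blocks in a compact subinterval of $I$, and divide by $\ell$. If $\nabla_if(W_S)=0$, only (12) is needed. The increment of $\Lambda_i$ equals the integral of (5) up to $O(1/B)$. Letting $B\to\infty$ proves Theorem 5.1. ∎

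## D Proof of the Selection Bound

Use the clock in (7). Let $T$ be the time at which the last element of $S$ is selected, and redefine $W(\tau)=W_S$ for $\tau\ge T$. Put
$$U=\operatorname{supp}u,\qquad g(\tau)=\nabla f(W(\tau)),\qquad D(\tau)=f(W(\tau))-f(W_S).$$
All scores are at most one, and those in $S$ reach one. Hence
$$\int_0^T|g_i|^p\ge1\quad(i\in S),\qquad\int_0^T|g_i|^p\le\omega^{p/2}\quad(i\in U).\tag{14}$$

For $w,w'\in\mathbb R^S$, convexity and smoothness give
$$f(w)\ge f(w')+\langle\nabla f(w'),w-w'\rangle+\tfrac1{2L}\|\nabla_Sf(w)-\nabla_Sf(w')\|^2.$$
If $w'$ is a later point of the path than $w$, the inner product vanishes. Thus
$$\|g_S(\tau)-g_S(\tau')\|^2\le2L\,|D(\tau)-D(\tau')|.\tag{15}$$
For $\tau<T$, the gradient vanishes on $S(\tau)$. Strong convexity on $\mathbb R^{S\cup U}$ therefore gives
$$D(\tau)\le f(W(\tau))-f(u)\le\sum_{i\in U\setminus S(\tau)}\Big(|g_i(\tau)||u_i|-\frac\mu2u_i^2\Big).\tag{16}$$

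### D.1 Exponents $p\le2$

Take $\tau'=T$ in (15), and maximize each summand of (16) over $u_i$. This gives $\|g_S\|_2^2\le\kappa\|g_U\|_2^2$. By Hölder's inequality and $\|\cdot\|_2\le\|\cdot\|_p$,
$$\|g_S\|_p^p\le|S|^{1-p/2}\kappa^{p/2}\|g_U\|_p^p.$$
Integrating and using (14) yields $|S|\le|S|^{1-p/2}(\omega\kappa)^{p/2}k$. Hence $|S|\le\omega\kappa k^{2/p}$.

### D.2 Exponents $p>2$

Here constants $C$ depend only on $p$. We use the one-dimensional fractional Sobolev inequality (Di Nezza et al., 2012, Theorem 6.5): every measurable, compactly supported $h$ satisfies
$$\|h\|_{L^p(\mathbb R)}^2\le C\iint\frac{|h(\tau)-h(\tau')|^2}{|\tau-\tau'|^{2-2/p}}\,d\tau\,d\tau'.$$
Extend $g_S$ and $D$ evenly to $\mathbb R$. Apply the inequality to each $g_i$ with $i\in S$, and sum. By (14) and (15),
$$|S|\le CL\iint\frac{|D(\tau)-D(\tau')|}{|\tau-\tau'|^{2-2/p}}\,d\tau\,d\tau'.$$

The function $D$ is a nonnegative combination of indicators of intervals $(-t,t)$. For one such indicator, the double integral is finite because $1<2-2/p<2$. By scaling, it equals $Ct^{2/p}$. It follows that
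$$|S|\le CL\int_0^T\tau^{2/p-1}D(\tau)\,d\tau.\tag{17}$$

For $i\in U$, let $\tau_i$ be the smaller of $T$ and its selection time. Hölder's inequality and (14) give
$$\int_0^{\tau_i}\tau^{2/p-1}|g_i|\,d\tau\le\sqrt\omega\,(p-1)^{1-1/p}\tau_i^{1/p}\le p\sqrt\omega\,\tau_i^{1/p}.$$
Insert (16) into (17), and write $y_i=|u_i|\tau_i^{1/p}$. Coordinate $i$ contributes at most
$$p\big(\sqrt\omega\,y_i-\mu y_i^2/4\big)\le p\omega/\mu$$
to the integral. Thus $|S|\le C\omega\kappa k$, which proves Theorem 5.3. ∎

## E Proof of the Lower Bound

**Construction.** Let $M$ be the largest power of two not exceeding $M_0$, so $M>M_0/2\ge k$. Let $Q$ consist of $k$ columns of a normalized $M\times M$ Hadamard matrix. Its columns are orthonormal and its entries are $\pm M^{-1/2}$. Set
$$\lambda=(k-\tfrac12)^{-1/p},\qquad r=\lambda\sqrt{M/\theta}\le r_0,\qquad u_i=\sigma^i\quad(1\le i\le k).$$
On $\mathbb R^k\times\mathbb R^M$, define
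$$f(y,y')=\tfrac12\|y-u\|^2+r\sqrt\theta\,\langle y',Q(y-u)\rangle+\tfrac\theta2\|y'\|^2.$$
The spectrum lies in $[1-r,\theta(1+r)]$, and the minimizer is $(u,0)$. Call the coordinates of $y'$ *decoys*.

We let $\sigma\to0$ with all other parameters fixed. Gradients along the path then tend to zero, so the distortion tends to one. In the clock of (7), every score grows at rate $(1+o(1))|\nabla_if|^p$.

**All decoys approach the threshold together.** Until a decoy is selected, a selected coordinate $y_i$ equals $u_i$, and an unselected one has gradient $-u_i$. These coordinates are therefore selected in order, at times $(1+o(1))u_i^{-p}$.

While coordinate $j$ is next in line, every decoy has a gradient of size $(1+o(1))\lambda u_j$. Each of the first $k-1$ phases thus adds $\lambda^p+o(1)$ to every decoy's score. The total is $(k-1)/(k-\frac12)+o(1)<1$.

Now measure time in units of $u_k^{-p}$. The first decoy is selected at time $\frac12+o(1)$. At that moment every decoy has score $1-o(1)$, while coordinate $k$ has score $\frac12+o(1)$.

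**Selecting some decoys does not stop the others.** Suppose that coordinate $k$ is still unselected. Write $e=y-u$, so that $e_k=-u_k$, and let $e^\circ$ be $e$ with its last entry set to zero. Let $P$ project onto the selected decoys. Stationarity on the selected coordinates gives
$$\sqrt\theta\,y'=-rPQe,\qquad e_i=r^2(Q^\top PQe)_i\quad(i<k).$$
Hence $\|e^\circ\|\le r^2(\|e^\circ\|+u_k)$, and so $\|e^\circ\|\le u_k/8$. The gradient of coordinate $k$ has size at most $9u_k/8$.

An unselected decoy $j$ has gradient $r\sqrt\theta\,(Qe)_j$. At most $M/16$ indices satisfy $|(Qe^\circ)_j|>u_k/(2\sqrt M)$. Every other unselected decoy has a gradient of size at least $\lambda u_k/2$.

While fewer than $M/2$ decoys are selected, their total score therefore grows at rate at least $(1-o(1))(\lambda/2)^p$. Only $o(1)$ of total score remains to be gained. So at least $M/2>M_0/4$ decoys are selected by time $\frac12+o(1)$, when coordinate $k$ still has score $\frac12+o(1)$. Taking $\sigma$ small enough proves Theorem 5.5. ∎
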